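\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bqp}{\mathbb{B}^{q,p}}

\begin{document}

\title{Exactly reachable laws for linear mean-field dynamics with a deterministic noise coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We ask which probability laws can be reached exactly by a linear mean-field SDE whose noise coefficient involves only expectations. The controls are $\mathbb L^q$ in time and $\mathbb L^p$ in probability, with $1\le p<\infty$ and $1<q<\infty$. Under the Kalman condition on the drift, and for a prescribed analytic mean control, we characterize these laws by a Besov-type condition in the Wasserstein space. The noise may have any rank and the target may be singular. For the fully actuated system with no control in the noise studied by Goreac, Li and Zhang, the mean control need not be prescribed. With $\mathbb L^2$-controls, the criterion then becomes a single square function of the third differences of the target, taken in a direction determined by its mean. For that system and $q\ge2$, planar examples show that our order of differences is optimal, and so is our range of exponents in which differences alone decide reachability.

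\section{Introduction}

Fix $T>0$ and a scalar Brownian motion $W$ with its augmented filtration. The object of this paper is the controlled mean-field equation in $\R^d$
\begin{equation}\label{MF}
\begin{aligned}
dX(s)={}&\big(A_1X(s)+A_2\E[X(s)]+B_1u(s)+B_2\E[u(s)]\big)ds\\
&+\big(C\E[X(s)]+D_2\E[u(s)]\big)dW(s),\qquad X(0)=x\in\R^d,
\end{aligned}
\end{equation}
with constant matrices. It is the system of Goreac, Li and Zhang \cite{GLZ} without the term $D_1u\,dW$.

Such a system cannot reach every random variable with $\mathbb L^2$-controls, and \cite{GLZ} offers two remedies. The first keeps random targets and admits controls that are only $\mathbb L^1$ in time. The second, for $B_1=0$, keeps $\mathbb L^2$-controls and prescribes only the terminal law, which is then Gaussian. Together they suggest a question: when $B_1\neq0$, how does the regularity of the control determine the laws that can be reached? We divide it into three parts.
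\begin{enumerate}
\item[\textbf{Q1.}] Let $(A_1,B_1)$ be controllable, with $B_1$ possibly of reduced rank, and let $\E[u]$ be a given analytic function. Which laws are reached by controls of a given integrability?
\item[\textbf{Q2.}] In the setting of \cite[Section 4]{GLZ} ($D_2=0$, $Rank(B_1)=d$ and a controllable mean), which laws are reached when $\E[u]$ is free?
\item[\textbf{Q3.}] Can the answer to \textbf{Q2} be simplified, for instance to an entropy condition along the direction of the noise?
\end{enumerate}
For $\mathbb L^2$-controls, the answer to \textbf{Q2} is as follows. Let $\mu\in\cP_2(\R^d)$ have mean $\bar\mu$, and let $\mu_s$ be its translate by $sC\bar\mu$. Then $\mu$ is reachable if and only if
\begin{equation}\label{L2}
\int_0^1\ \sup_{|s|\le r}\cW_2^2\Big(\frac{\mu_0+3\mu_{2s}}4,\ \frac{3\mu_s+\mu_{3s}}4\Big)\,\frac{dr}{r^3}<\infty .
\end{equation}

\subsection{State of the art}

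Rank conditions for reaching random targets go back to Peng \cite{Peng} and, for mean-field systems, to Goreac \cite{Goreac}. The necessity of both rank conditions on the noise was proved in \cite{GLZ} under restrictions on the coefficients, which An, Gao and Wang \cite{AGW} removed. The use of $\mathbb L^1$-controls rests on a representation theorem of L\"u, Yong and Zhang \cite{LYZ}. Biagini and \v Zitkovi\'c \cite{BZ} characterized the random variables that are time integrals of adapted $\mathbb L^2$-processes. Their condition concerns the martingale closed by the variable, and is not a condition on its law.

For targets in law, the classical result is F\"ollmer's \cite{Follmer}; see also \cite{Lehec}. A $d$-dimensional Brownian motion can be steered to $\mu\in\cP_2(\R^d)$ by a drift of finite energy exactly when $\mu$ has finite entropy. The proof uses Girsanov's theorem, which requires the control to act within the range of the noise. For distinct control and noise channels, Chen, Georgiou and Pavon \cite{CGP} showed that nondegenerate Gaussian laws are reachable under the Kalman condition. Bondar, Eldesoukey, Chen and Halder \cite{BECH} study an algorithm for non-Gaussian densities under uniformly elliptic noise. Tan and Touzi \cite{TT} give a dual formula for the cost of general semimartingale transport. We have not found in the literature a criterion on the target alone that allows degenerate noise, singular laws and mixed integrability of the control.

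Several classical ideas enter the proofs. Theorem \ref{Th1} is a Wasserstein counterpart of the trace description of Besov spaces \cite{LP}. We use Kemperman's identity for finite differences, and Lemma \ref{Marchaud} is modelled on Marchaud's inequality; see \cite[Chapter 5]{BS} for both. Wasserstein square functions appear in Tolsa's work on rectifiability \cite{Tolsa}. The cancellation in Lemma \ref{LemD} is close in spirit to the estimates of Peyre \cite{Peyre}.

\subsection{Structure of the paper and main contributions}

Section \ref{Sec2} introduces two moduli of a law. One measures its smoothness, and the other measures how far its translates are from being dominated by it. Section \ref{Sec3} answers \textbf{Q1} in Theorem \ref{Th1}. Section \ref{Sec4} answers \textbf{Q2} in Theorem \ref{Th2}, where the second modulus turns out to be redundant if $2p(1-1/q)<3$. Section \ref{Sec5} addresses \textbf{Q3}. For $q\ge2$ and $d=2$, this threshold and the order of the differences are both sharp. Moreover, a bounded control can reach a law whose conditional laws along the noise are Dirac masses.

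\section{Preliminaries}\label{Sec2}

Throughout, $1\le p<\infty$, $1<q<\infty$, and $m\ge1$ is an integer. As in \cite{GLZ}, $\Bqp$ is the space of progressively measurable processes with $\int_0^T\|u(s)\|_{\mathbb L^p(\Omega)}^q\,ds<\infty$. In this section, the constants implied by $\lesssim$ depend only on $p$, $m$ and $d$.

\subsection{Partial transport}

Fix a norm $\|\cdot\|$ on $\R^d$. The letters $\alpha,\beta,\rho$ denote finite nonnegative measures with finite $p$-th moment. If the mass of $\alpha$ does not exceed that of $\beta$, set
\[
\cD(\alpha,\beta)^p:=\min\Big\{\int\|x-y\|^p\,d\pi\ :\ \pi\ge0,\ \pi_1=\alpha,\ \pi_2\le\beta\Big\},
\]
where $\pi_1,\pi_2$ are the marginals of $\pi$. For equal masses, this is the $p$-Wasserstein distance, denoted by $\cW(\alpha,\beta)$.

\begin{lemma}\label{LemD}
1) $\cD$ is translation invariant, nondecreasing in $\alpha$, nonincreasing in $\beta$, and satisfies the triangle inequality. The map $(\alpha,\beta)\mapsto\cD(\alpha,\beta)^p$ is positively homogeneous, and subadditive for sums and integrals.

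2) Let $\mathcal L$ be the set of bounded nonnegative $1$-Lipschitz functions. Then
\[
\|f\|_{\mathbb L^p(\alpha)}\le\|f\|_{\mathbb L^p(\beta)}+\cD(\alpha,\beta)\quad(f\in\mathcal L),\qquad
\cD(\alpha,\beta)^p\le\sup_{f\in\mathcal L}\int f^p\,d(\alpha-\beta).
\]

3) (Cancellation.) If $\alpha$ and $\beta$ have equal masses, and the mass of $\rho$ does not exceed that of $M\alpha$, then
\[
\cW(\alpha,\beta)\le\frac{\cW(\alpha+\rho,\beta+\rho)+2\cD(\rho,M\alpha)}{(M+1)^{1/p}-M^{1/p}}.
\]
\end{lemma}

\begin{proof}
1) Invariance and monotonicity are clear. For the triangle inequality, restrict the second plan to the mass used by the first one, and glue. Next, give the missing mass of $\alpha$ to an extra point from which transport is free. Kantorovich duality \cite[Theorem 5.10]{Villani} then reads
\[
\cD(\alpha,\beta)^p=\sup_{0\le\phi\in C_b}\Big(\int\phi^c\,d\alpha-\int\phi\,d\beta\Big),\qquad
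\phi^c(x):=\inf_y\big(\phi(y)+\|x-y\|^p\big).
\]
This gives homogeneity and subadditivity.

2) The first bound is Minkowski's inequality for an optimal plan. For the second, note that $f=(\phi^c)^{1/p}$ belongs to $\mathcal L$ and $f^p\le\phi$.

3) Let $e$ be the numerator. Choose $\rho'\le M\alpha$ with $\cW(\rho,\rho')=\cD(\rho,M\alpha)$. Then $\cW(\alpha+\rho',\beta+\rho')\le e$. Adding $M\alpha-\rho'$ to both measures gives $\cW((M+1)\alpha,\beta+M\alpha)\le e$. Therefore
\[
(M+1)^{1/p}\cW(\alpha,\beta)\le e+\cW(\beta+M\alpha,\beta+M\beta)\le e+M^{1/p}\cW(\alpha,\beta).\qedhere
\]
\end{proof}

\subsection{Two moduli of a law}

\emph{Products of measures always denote convolutions.} We write $1=\delta_0$ and $\Delta_h=\delta_h-1$. The probability measures
\[
E_h:=2^{1-m}\sum_{i\text{ even}}\binom mi\delta_{ih},\qquad
O_h:=2^{1-m}\sum_{i\text{ odd}}\binom mi\delta_{ih}
\]
satisfy $\Delta_h^m=(-1)^m2^{m-1}(E_h-O_h)$. For a positive semidefinite matrix $\Gamma$, the \emph{ellipsoid of $\Gamma$} is $K=\{\Gamma^{1/2}y:|y|\le1\}$. It may be degenerate.

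\begin{definition}
For $\mu\in\cP_p(\R^d)$, let
\[
\omega_m(\mu,K):=\sup_{h\in K}\cW(E_h\mu,O_h\mu),\qquad
\eta(\mu,K):=\sup_{h\in K}\cD(\delta_h\mu,2\mu),
\]
and $\Theta(\mu,K):=\omega_m(\mu,K)+\eta(\mu,K)$.
\end{definition}

By Lemma \ref{LemD}, for $\mu,\nu,a\in\cP_p(\R^d)$,
\begin{equation}\label{Lip}
\Theta(\mu,K)\le\Theta(\nu,K)+5\cW(\mu,\nu),\qquad \Theta(a\mu,K)\le\Theta(\mu,K).
\end{equation}
Let $|\cdot|_K$ be the norm on $Range(\Gamma)$ whose unit ball is $K$. A \emph{kernel} is a signed measure $k$ on $Range(\Gamma)$ such that
\[
[k]=[k]_K:=\int2^{|h|_K}\,|k|(dh)<\infty .
\]
This norm is submultiplicative.

\begin{lemma}\label{LemK}
Write $\eta=\eta(\mu,K)$ and $\omega_m=\omega_m(\mu,K)$.

1) For a kernel $k\ge0$ and a probability kernel $a$,
\[
\cD\big(k\mu,2[k]\mu\big)\lesssim[k]^{1/p}\eta,\qquad
\cD\big(k\mu,4[k][a]\,a\mu\big)\lesssim([k][a])^{1/p}\eta .
\]

2) Let $k_1,\dots,k_m$ be kernels of total mass zero, with $L:=\prod_i[k_i]_{K/2}<\infty$. There are kernels $k',k''\ge0$ such that
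\[
k_1\cdots k_m=k'-k'',\qquad [k'']\lesssim L,\qquad \cW(k'\mu,k''\mu)\lesssim L^{1/p}\omega_m .
\]
\end{lemma}

\begin{proof}
1) Cut $h$ into $l=\lceil|h|_K\rceil$ equal steps. The triangle inequality gives $\cD(\delta_h\mu,2^l\mu)\le\sum_{i<l}2^{i/p}\eta$, so
\[
\cD\big(\delta_h\mu,2^{1+|h|_K}\mu\big)^p\lesssim2^{|h|_K}\eta^p .
\]
Integration against $k$ proves the first bound. The same estimate for $-h$ reads $\cD(2^{-|h|_K}\mu,2\delta_h\mu)^p\lesssim\eta^p$. Integrate it against $a$. Since $\int2^{-|h|_K}da\ge1/[a]$ by Jensen's inequality, we get $\cD(\mu,2[a]a\mu)\lesssim[a]^{1/p}\eta$. The second bound follows by homogeneity and the triangle inequality.

2) Kemperman's identity states that
\[
\Delta_{g_1}\cdots\Delta_{g_m}=\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\,\delta_{\sum_{i\in S}g_i}\ \Delta^m_{-\sum_{i\in S}g_i/i}.
\]
Indeed, the right side equals $\sum_{l=0}^m(-1)^{m-l}\binom ml\prod_i(1-\delta_{(1-l/i)g_i})$, and only the term $l=0$ is nonzero.

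Given nonzero $h_1,\dots,h_m$, put $l_i=\lceil m|h_i|_K\rceil$ and $g_i=h_i/l_i\in K/m$. Then $\Delta_{h_i}=\sum_{l<l_i}\delta_{lg_i}\Delta_{g_i}$. Hence $\Delta_{h_1}\cdots\Delta_{h_m}$ is an explicit finite sum of terms $\pm2^{m-1}\delta_y(E_g-O_g)$ with $g\in K$, and the sum of $2^{|y|_K}$ over these terms is $\lesssim\prod_i4^{|h_i|_K}$.

Since $k_i=\int\Delta_h\,k_i(dh)$, the product $k_1\cdots k_m$ is an integral of such terms against $|k_1|\otimes\dots\otimes|k_m|$. Let $k'$ collect the measures that occur with a plus sign, and $k''$ those with a minus sign. The bounds follow from the subadditivity of $\cW^p$.
\end{proof}

The next lemma shows that Gaussian noise improves both moduli at smaller scales.

\begin{lemma}\label{Smooth}
Let $K$ be the ellipsoid of $\Gamma$, and $\gamma=\cN(0,\Gamma/2)$. For $\nu\in\cP_p(\R^d)$ and $0<\varepsilon\le1$,
\[
\Theta(\gamma\nu,\varepsilon K)\lesssim\varepsilon^{m/p}\,\Theta(\nu,K).
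\]
\end{lemma}

\begin{proof}
Fix $h\in\varepsilon K$. Norms of kernels can be computed in coordinates on $Range(\Gamma)$ in which $\Gamma$ is the identity.

Let $a=E_h\gamma$, $b=O_h\gamma$ and $\gamma'=\cN(0,\Gamma/(2m))$. Then $a-b=\pm2^{1-m}(\Delta_h\gamma')^m$ and $[\Delta_h\gamma']_{K/2}\lesssim\varepsilon$. Lemma \ref{LemK} gives $a+k''=b+k'$ with $[k'']\lesssim\varepsilon^m$. For $\rho=k''\nu$ and a constant $M\lesssim1$, it also gives
\[
\cW(a\nu+\rho,b\nu+\rho)\le\cW(k'\nu,k''\nu)\lesssim\varepsilon^{m/p}\omega_m(\nu,K),\qquad
\cD(\rho,Ma\nu)\lesssim\varepsilon^{m/p}\eta(\nu,K).
\]
Cancelling $\rho$ proves the required bound on $\cW(a\nu,b\nu)$.

Next, let $k=(\delta_h\gamma-\frac32\gamma)^+$, and let $R$ be the density of $\delta_h\gamma$ with respect to $\gamma$. Since $(R-\frac32)^+\le2^{m-1}|R-1|^m$, we have $[k]\lesssim\varepsilon^m$. If $4[k][\gamma]\le\frac12$, then $\delta_h\gamma\nu\le\frac32\gamma\nu+k\nu$ and Lemma \ref{LemK} yield
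\[
\cD(\delta_h\gamma\nu,2\gamma\nu)\le\cD\big(k\nu,\tfrac12\gamma\nu\big)\lesssim\varepsilon^{m/p}\eta(\nu,K).
\]
Otherwise $\varepsilon\gtrsim1$, and the bound follows from \eqref{Lip}.
\end{proof}

\section{\textbf{Q1.} Reachable laws under the Kalman condition}\label{Sec3}

Once the mean control is fixed, the centered part of \eqref{MF} is an equation of the form
\begin{equation}\label{Lin}
dY(s)=\big(AY(s)+Bv(s)\big)ds+\sigma(s)\,dW(s),\qquad Y(0)\in\R^d .
\end{equation}
In \eqref{Lin}, we allow $W$ to have any finite dimension. We assume that $\sigma$ is deterministic and real analytic on $[0,T]$, and that $(A,B)$ is controllable. Let $\kappa\ge0$ be the least integer with $Rank[B,AB,\dots,A^\kappa B]=d$. For $0<t\le T$, set
\[
G_t:=\frac1t\int_0^te^{sA}BB^*e^{sA^*}ds,\qquad
\Gamma_t:=\int_0^te^{sA}(\sigma\sigma^*)(T-s)\,e^{sA^*}ds .
\]
The control determines the norm $|y|_t:=|G_t^{-1/2}y|$, and the noise determines the ellipsoid $K_t$ of $\Gamma_t$. We put
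\[
\Theta_t(\mu):=\Theta(\mu,K_t),\quad\text{with transport costs measured in }|\cdot|_t .
\]

\begin{theorem}\label{Th1}
Let $\mu\in\cP_p(\R^d)$ and $m>2p(\kappa+1-1/q)$.

1) Under the above assumptions, there is $v\in\Bqp$ such that $Y(T)$ has law $\mu$ if and only if
\begin{equation}\label{Crit}
\int_0^T\Big(\frac{\Theta_t(\mu)}t\Big)^q dt<\infty .
\end{equation}

2) In \eqref{MF}, let $(A,B):=(A_1,B_1)$ be controllable and let $\bar u$ be deterministic and analytic on $[0,T]$. Define $\bar x$ and $\sigma$ by
\[
\bar x'=(A_1+A_2)\bar x+(B_1+B_2)\bar u,\quad\bar x(0)=x,\qquad\sigma:=C\bar x+D_2\bar u .
\]
There is $u\in\Bqp$ with $\E[u]=\bar u$ such that $X(T)$ has law $\mu$ if and only if $\mu$ has mean $\bar x(T)$ and \eqref{Crit} holds.
\end{theorem}

From now on, constants may also depend on $q$, $T$ and the coefficients. We first record some small-time estimates of a standard kind, cf.\ \cite{Seidman}.

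\begin{lemma}\label{Gram}
For $0\le s\le t\le T$, $t>0$, and $0<\lambda\le1$,
\begin{equation}\label{G}
|e^{sA}Bv|_t\lesssim|v|,\qquad |y|_t\lesssim|y|_{\lambda t}\lesssim\lambda^{-\kappa}|y|_t,\qquad \Gamma_{\lambda t}\lesssim\lambda\Gamma_t .
\end{equation}
Moreover, $y=\int_{t/2}^te^{sA}B\phi(s)ds$ for a continuous $\phi$, linear in $y$, with $\sup|\phi|\lesssim|y|_t/t$.
\end{lemma}

\begin{proof}
Consider a finite-dimensional space of vector-valued analytic functions on $[0,T]$. Filtering it by the order of vanishing at $0$, choose a basis $f_i(s)=s^{n_i}(c_i+O(s))$ such that the monomials $s^{n_i}c_i$ are linearly independent. The functions $s\mapsto t^{-n_i}f_i(ts)$ on $[0,1]$ depend continuously on $t\in[0,T]$. For each such $t$, they are linearly independent on $[\frac12,1]$. By compactness, for $f=\sum a_if_i$,
\[
\sup_{[0,t]}|f|\ \asymp\ \Big(\frac1t\int_{t/2}^t|f|^2\Big)^{1/2}\asymp\ \sum_i|a_i|t^{n_i},
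\]
uniformly in $t$. Applied to $f(s)=\sigma^*(T-s)e^{sA^*}y$, this gives the bound on $\Gamma_{\lambda t}$. For $f(s)=B^*e^{sA^*}y$, all $n_i\le\kappa$, and we get
\[
e^{sA}BB^*e^{sA^*}\lesssim G_t,\qquad\lambda^{2\kappa}G_t\lesssim G_{\lambda t}\lesssim G_t,\qquad
G_t\lesssim H_t:=\frac1t\int_{t/2}^te^{sA}BB^*e^{sA^*}ds .
\]
These imply the remaining assertions, with $\phi(s)=t^{-1}B^*e^{sA^*}H_t^{-1}y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
1) For $\lambda\in(0,1)$, let $t_j=T\lambda^j$. The ellipsoids $K_t$ increase with $t$, and the norms $|\cdot|_t$ are comparable for $t\in[t_{j+1},t_j]$. Thus, for any choice of $\lambda$, \eqref{Crit} is equivalent to
\begin{equation}\label{Sum}
\big(t_j^{1/q-1}\Theta_{t_j}(\mu)\big)_j\in\ell^q .
\end{equation}
The variables $Z_j:=e^{t_jA}Y(T-t_j)$ converge to $Y(T)$ and satisfy
\begin{equation}\label{Step}
Z_{j+1}=Z_j+\int_{t_{j+1}}^{t_j}e^{sA}Bv(T-s)\,ds+\zeta_j .
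\end{equation}
Here $\zeta_j$ is independent of $\mathcal F_{T-t_j}$ and has law $w_j:=\cN(0,\Gamma_{t_j}-\Gamma_{t_{j+1}})$. We write $\cW_{(j)}$ and $\cD_{(j)}$ for the transport costs in the norm $|\cdot|_{t_j}$.

\medskip
\emph{Step 1: necessity.} Suppose that $v\in\Bqp$ reaches $\mu$, and let $\nu_j$ be the law of $Z_j$. Put
\[
e_j:=\int_{t_{j+1}}^{t_j}\|v(T-s)\|_{\mathbb L^p(\Omega)}\,ds,\qquad\varepsilon_j:=t_j^{1/q-1}e_j .
\]
By H\"older's inequality, $(\varepsilon_j)\in\ell^q$. By \eqref{G} and \eqref{Step}, $\cW_{(j)}(\nu_{j+1},w_j\nu_j)\lesssim e_j$.

For small $\lambda$, \eqref{G} shows that $\cN(0,\Gamma_{t_j}/2)$ is a convolution factor of $w_j$, and that $K_{t_{j+1}}\subset\varepsilon K_{t_j}$ with $\varepsilon\lesssim\sqrt\lambda$. Apply \eqref{Lip} and Lemma \ref{Smooth} in the norm $|\cdot|_{t_j}$, and then pass to the norm $|\cdot|_{t_{j+1}}$. This gives
\[
\Theta_{t_{j+1}}(\nu_{j+1})\le M\lambda^{-\kappa}\big(e_j+\lambda^{m/(2p)}\Theta_{t_j}(\nu_j)\big),
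\]
with $M$ independent of $\lambda$ and $j$. The assumption on $m$ lets us fix $\lambda$ with $M\lambda^{m/(2p)-\kappa-1+1/q}\le\frac12$. Then $x_j:=t_j^{1/q-1}\Theta_{t_j}(\nu_j)$ satisfies $x_{j+1}\le\frac12x_j+M'\varepsilon_j$, so $(x_j)\in\ell^q$.

Finally, $Y(T)$ is the sum of $Z_j$, an independent Gaussian vector, and $\int_0^{t_j}e^{sA}Bv(T-s)ds$. By \eqref{Lip} and \eqref{G},
\[
t_j^{1/q-1}\Theta_{t_j}(\mu)\lesssim x_j+\sum_{i\ge j}\lambda^{(i-j)(1-1/q)}\varepsilon_i .
\]
As $q>1$, this proves \eqref{Sum}.

\medskip
\emph{Step 2: an approximate deconvolution of the target.} Assume \eqref{Sum} and take $\lambda=\frac12$. The noise still to come at time $T-t_j$ has law $z_j:=\cN(0,\Gamma_{t_j})$. We construct a probability measure that replaces the formal expression $z_j^{-1}\mu$. For an integer $N$, the polynomial
\[
Q(y):=\sum_{i=0}^{m-1}\binom{-1/N}{i}(y^N-1)^i
\]
satisfies $Q(y)=1/y+O(|y-1|^m)$ near $y=1$.

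Let $K^j:=\sqrt N K_{t_j}$. The norm $[z_j^N]_{K^j}$ is bounded by a constant depending only on $d$, and $|\binom{-1/N}i|\le1/N$ for $i\ge1$. We may therefore fix $N$ such that, for every $j$,
\[
Q(z_j)=1+a_j-b_j,\qquad a_j,b_j\ge0,\qquad[a_j]_{K^j}+[b_j]_{K^j}\le\tfrac14 .
\]
The kernels $a_j$ and $b_j$ have equal masses, because $Q(1)=1$.

Let $\vartheta_j:=\Theta(\mu,K^j)$, computed in the norm $|\cdot|_{t_j}$. By \eqref{G}, $\vartheta_{j+1}\lesssim\vartheta_j$, and there is $i_0$ such that $K^j\subset K_{t_{j-i_0}}$ for $j\ge i_0$. Hence
\begin{equation}\label{Sum2}
\sum_jt_j^{1-q}\vartheta_j^q<\infty .
\end{equation}
By Lemma \ref{LemK}, there is $\beta_j\le\mu/2$ with $\cW_{(j)}(b_j\mu,\beta_j)\lesssim\vartheta_j$. We now define
\[
\nu_j:=\mu+a_j\mu-\beta_j .
\]
This is a probability measure, and $\nu_j\ge\mu/2$. In the Euclidean norm,
\[
\cW(\nu_j,\mu)\le\cW(a_j\mu,b_j\mu)+\cW(b_j\mu,\beta_j)\lesssim\operatorname{diam}K^j+\vartheta_j\longrightarrow0 .
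\]

\medskip
\emph{Step 3: consecutive deconvolutions are compatible.} We claim that
\begin{equation}\label{Comp}
\cW_{(j)}(w_j\nu_j,\nu_{j+1})\lesssim\vartheta_j .
\end{equation}
The polynomial $wQ(zw)-Q(z)$ vanishes to order $m$ at $(z,w)=(1,1)$. It is thus a linear combination of monomials $(z-1)^i(w-1)^l$ with $i+l\ge m$. Substitute $z=z_{j+1}$ and $w=w_j$, so that $zw=z_j$. Both are Gaussian with covariance at most $\Gamma_{t_j}$. Each monomial is then a product of $m$ kernels of mass zero with bounded norms $[\,\cdot\,]_{K^j/2}$. Applying Lemma \ref{LemK} to each of them and summing, we find $k',k''\ge0$ with
\[
w_jQ(z_j)-Q(z_{j+1})=k'-k'',\qquad[k'']_{K^j}\lesssim1,\qquad\cW_{(j)}(k'\mu,k''\mu)\lesssim\vartheta_j .
\]
Convolve the first identity with $\mu$ and rearrange. It becomes $w_j\nu_j+\rho=\nu_{j+1}+\rho'$, where
\[
\rho:=w_j\beta_j+b_{j+1}\mu+k''\mu,\qquad\rho':=w_jb_j\mu+\beta_{j+1}+k'\mu .
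\]
Comparing $\rho$ and $\rho'$ term by term, we get
\[
\cW_{(j)}(w_j\nu_j+\rho,\ \nu_{j+1}+\rho)\le\cW_{(j)}(\rho',\rho)\lesssim\vartheta_j .
\]
Moreover, $\rho\le(w_j+b_{j+1}+k'')\mu$ and $\mu\le2\nu_{j+1}$. By Lemma \ref{LemK}, $\cD_{(j)}(\rho,M\nu_{j+1})\lesssim\vartheta_j$ for some $M$ independent of $j$. Cancelling $\rho$ proves \eqref{Comp}.

\medskip
\emph{Step 4: the control.} Take $v=0$ on $[0,T/2]$. Up to a constant, $Z_1$ consists of $d$ Wiener integrals over this interval. Wiener integrals orthogonal to these provide independent uniform variables $U_1,U_2,\dots$, which are $\mathcal F_{T/2}$-measurable and independent of $Z_1$.

Suppose that $v$ is defined up to time $T-t_j$, $j\ge1$, and that $Z_j$ is a function of $Z_1$ and $(U_i,\zeta_i)_{1\le i<j}$. Then $U_j$ is independent of $Z_j$. Choose a function $\xi_j$ of $(Z_j,U_j)$ which has law $\nu_j$ and is optimally coupled with $Z_j$ for $\cW_{(j)}$. For $t_{j+1}\le s<t_j$, let $v(T-s)=\phi(s)$, where $\phi$ is given by Lemma \ref{Gram} for $t=t_j$ and $y=\xi_j-Z_j$.

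This control is adapted. By \eqref{Step}, $Z_{j+1}=\xi_j+\zeta_j$ has law $w_j\nu_j$. The step $j=1$ has finite cost. By \eqref{Comp}, the step $j\ge2$ contributes $\lesssim t_j^{1-q}\vartheta_{j-1}^q$ to $\int\|v\|_{\mathbb L^p(\Omega)}^q$. Thus $v\in\Bqp$ by \eqref{Sum2}. Since $Z_j\to Y(T)$ and $w_j\nu_j\to\mu$, the law of $Y(T)$ is $\mu$.

\medskip
2) The process $Y=X-\bar x$ solves \eqref{Lin} with $Y(0)=0$ and the centered control $v=u-\bar u$. Conversely, if some $v$ produces a centered $Y(T)$, then $v-\E[v]$ produces the same $Y(T)$. Since $\Theta_t$ is invariant under translations of $\mu$, the assertion follows from 1).
\end{proof}

\begin{remark}
If $\mu$ is the convolution of a nondegenerate Gaussian law with any element of $\cP_p(\R^d)$, Lemma \ref{Smooth} and \eqref{G} give $\Theta_t(\mu)=O(t^{m/(2p)-\kappa})$. Hence \eqref{Lin} reaches $\mu$ for every $q$. This includes the Gaussian targets of \cite{CGP}.
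\end{remark}

\section{\textbf{Q2.} The fully actuated system and third differences}\label{Sec4}

From now on, transport costs are Euclidean and $\theta:=2-2/q$. Given a constant matrix $\sigma$, let $K$ be the ellipsoid of $\sigma\sigma^*$. If $\sigma$ is a vector, $K$ is the segment $[-\sigma,\sigma]$. We write
\[
\omega_m(r):=\omega_m(\mu,rK),\qquad\eta(r):=\eta(\mu,rK),\qquad
I(f):=\int_0^1\Big(\frac{f(r)}{r^\theta}\Big)^q\frac{dr}r .
\]
Theorem \ref{Th1} needs $\eta$ because deconvolution has to preserve positivity. We now show that $\omega_3$ controls $\eta$ up to a limited order of smoothness. The reason is that a nonnegative quadratic polynomial can be relatively small only near one point.

\begin{lemma}\label{Marchaud}
There is $M_0$, depending only on $p$, such that for each integer $N\ge1$, some $M_N<\infty$, and all $\mu$, $\sigma$ and $r>0$,
\[
\eta(r)\le M_0N^{-3/p}\,\eta(40Nr)+M_N\,\omega_3(r).
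\]
\end{lemma}

\begin{proof}
Fix $M_0>20^{1/p}/(800^{1/p}-232^{1/p})$ and $N$. Suppose that no $M_N$ works. For $h\in rK$ and $g\in\mathcal L$, put
\[
F_g(j):=\int g(x+jh)^p\,\mu(dx),\qquad j\in\mathbb Z .
\]
By Lemma \ref{LemD}, for each $l\ge1$ there are $\mu,\sigma,r$, $h\in rK$ and $f\in\mathcal L$, all depending on $l$, such that
\[
F_f(1)-2F_f(0)>\big(M_0N^{-3/p}\eta(40Nr)+l\,\omega_3(r)\big)^p .
\]
With $S:=\max\{F_f(0),F_f(1),F_f(2)\}>0$, it follows that
\begin{equation}\label{Norm}
\omega_3(r)S^{-1/p}\le1/l,\qquad\eta(40Nr)S^{-1/p}\le N^{3/p}/M_0 .
\end{equation}
Lemma \ref{LemD} also gives, for all $g\in\mathcal L$ and $j\in\mathbb Z$,
\begin{equation}\label{Rec}
\Big|\big(F_g(j)+3F_g(j+2)\big)^{1/p}-\big(3F_g(j+1)+F_g(j+3)\big)^{1/p}\Big|\le4^{1/p}\omega_3(r).
\end{equation}
By induction in both directions, $F_f(j)/S$ is bounded in $l$ for each $j$.

Let $f_i(x):=f(x-10ih)$ for $1\le i\le N$, so that $F_{f_i}(j)=F_f(j-10i)$. The functions $f_i\wedge f_{i'}$ and $\max_if_i$ belong to $\mathcal L$, and their $p$-th powers are at most $\sum_if_i^p$. Along a subsequence $l\to\infty$, we thus have pointwise limits
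\[
F_f/S\to P,\qquad F_{f_i\wedge f_{i'}}/S\to P_{ii'},\qquad F_{\max_if_i}/S\to H .
\]
By \eqref{Norm} and \eqref{Rec}, their third differences vanish. They are therefore polynomials of degree at most two, nonnegative on $\mathbb Z$.

Write $P(j)=aj^2+bj+c$. The inequalities $P(1)\ge2P(0)\ge0$ and $P(-2)\ge0$ give $0\le c\le6a$ and $-a\le b\le5a$. Since $\max\{P(0),P(1),P(2)\}=1$, we obtain $a\ge1/20$.

The polynomial $P_{ii'}$ is at most $c$ at $10i$ and at $10i'$, and nonnegative at their midpoint. Its coefficient of $j^2$ is consequently at most $6a/(25(i-i')^2)$. Since
\[
\max_if_i^p\ge\sum_if_i^p-\sum_{i<i'}(f_i\wedge f_{i'})^p,
\]
the coefficient of $j^2$ in $H$ is at least $Na(1-\pi^2/25)\ge Na/2$. Hence one of the values $H(\pm40N)$ is at least $800aN^3$. On the other hand,
\[
H(0)\le\sum_{i=1}^NP(-10i)\le116\,aN^3 .
\]
Lemma \ref{LemD} and \eqref{Norm} give $H(\pm40N)^{1/p}\le(2H(0))^{1/p}+N^{3/p}/M_0$. Therefore $(800^{1/p}-232^{1/p})\,a^{1/p}\le1/M_0$, contrary to the choice of $M_0$.
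\end{proof}

We call $\mu$ \emph{$\sigma$-attainable} if it is the law of $\int_0^Tv(s)ds+\sigma W(T)$ for some $v\in\Bqp$.

\begin{prop}\label{Model}
Let $\mu\in\cP_p(\R^d)$.

1) If $m>p\theta$, then $\mu$ is $\sigma$-attainable if and only if $I(\omega_m)+I(\eta)<\infty$.

2) If $p\theta<3$, then $\mu$ is $\sigma$-attainable if and only if $I(\omega_3)<\infty$.
\end{prop}

\begin{proof}
1) Apply Theorem \ref{Th1} with $A=0$ and $B$ the identity. Then $\kappa=0$, the norm $|\cdot|_t$ is Euclidean, and $K_t=\sqrt tK$. Substitute $t=r^2$.

2) We must show that $I(\omega_3)<\infty$ implies $I(\eta)<\infty$. Choose $N$ so that $L=40N$ satisfies $M_0N^{-3/p}L^\theta\le\frac12$. By Lemma \ref{Marchaud}, the numbers $x_j=L^{j\theta}\eta(L^{-j})$ satisfy
\[
x_j\le\tfrac12x_{j-1}+M_NL^{j\theta}\omega_3(L^{-j}).
\]
Both moduli are nondecreasing. So the last term is in $\ell^q$, hence $(x_j)\in\ell^q$, and $I(\eta)<\infty$.
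\end{proof}

We can now answer \textbf{Q2}.

\begin{theorem}\label{Th2}
Assume that $D_2=0$, $Rank(B_1)=d$, and $(A_1+A_2,B_1+B_2)$ is controllable. Let $\mu\in\cP_p(\R^d)$ have mean $\bar\mu$, and compute its moduli with $\sigma:=C\bar\mu$. For any $x\in\R^d$ and $m>p\theta$, the following are equivalent:
\begin{enumerate}
\item[(a)] some $u\in\Bqp$ steers \eqref{MF} from $x$ to the law $\mu$ at time $T$;
\item[(b)] $\mu$ is $\sigma$-attainable;
\item[(c)] $I(\omega_m)+I(\eta)<\infty$.
\end{enumerate}
If $p\theta<3$, they are also equivalent to $I(\omega_3)<\infty$. For $p=q=2$, this is \eqref{L2}.
\end{theorem}

\begin{proof}
By Proposition \ref{Model}, it suffices to compare (a) and (b). Let $\bar u\in\mathbb L^q(0,T)$ be any deterministic control that steers the mean $\bar x$ from $x$ to $\bar\mu$. Such controls exist by assumption. If $\E[u]=\bar u$, then
\[
X(T)-\bar\mu=\int_0^Te^{(T-s)A_1}B_1(u-\bar u)(s)\,ds+\sigma W(T)+\int_0^Tg(s)\,dW(s),
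\]
where $g(s):=e^{(T-s)A_1}C\bar x(s)-\sigma$. Since $\bar x'\in\mathbb L^q$, we have $|g(s)|=O((T-s)^{1-1/q})$.

Following the formula in \cite{BZ}, set $\chi(t):=\int_0^tg(s)(T-s)^{-1}dW(s)$. This is a centered Gaussian vector, and
\[
\E|\chi(t)|^2\le M\int_0^t(T-s)^{-2/q}ds\le M(T-t)^{-1/q}\int_0^T(T-s)^{-1/q}ds .
\]
Thus $\chi\in\Bqp$. Letting $t\uparrow T$ in $\int_0^t\chi\,ds=\int_0^tg\,dW-(T-t)\chi(t)$, we obtain
\[
X(T)-\bar\mu=\int_0^Tv(s)\,ds+\sigma W(T),\qquad v(s):=e^{(T-s)A_1}B_1(u-\bar u)(s)+\chi(s).
\]
As $B_1$ has a right inverse, $v$ ranges over all centered elements of $\Bqp$ when $u$ ranges over the controls with mean $\bar u$. Adding a deterministic function to $v$ only translates the terminal law. Hence (a) and (b) are equivalent.
\end{proof}

\begin{remark}
1) Under the assumptions of Theorem \ref{Th2}, the set of reachable laws depends only on $C$, $p$ and $q$. It is all of $\cP_p(\R^d)$ if and only if $q<2$ or $C=0$. Indeed, both moduli are $\lesssim|\sigma|r$, and $\eta(r)=|\sigma|r$ for a Dirac mass.

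2) Step 1 in the proof of Theorem \ref{Th1} works in any filtration for which $W$ is a Brownian motion. Taking $\sigma$ to be the identity and comparing Proposition \ref{Model} with F\"ollmer's theorem, we find that $\mu\in\cP_2(\R^d)$ has finite entropy if and only if $\int_0^1\omega_3(r)^2r^{-3}dr<\infty$, where $p=2$.
\end{remark}

\section{\textbf{Q3.} Sharpness of the criterion}\label{Sec5}

We take $d=2$, $T=1$ and $\sigma=e_1$. Once translated to have mean $e_1$, the laws below are targets for Theorem \ref{Th2} with $C$ the identity.

\subsection{Is there an entropy criterion along the noise?}

One might expect the conditional laws of an attainable $\mu$ on lines parallel to $e_1$ to have finite entropy. This fails even for bounded controls.

\begin{example}
Let $n_j=\lfloor2^jW(1-2^{-j})\rfloor$ for $j\ge1$. Fix an injection $\iota:\mathbb N^*\times\mathbb Z\to\mathbb N^*$ with $\iota(j,\cdot)\ge j$. Take $v=0$ on $[0,\frac12]$, and $v=2^{j+1}3^{-\iota(j,n_j)}e_2$ on $(1-2^{-j},1-2^{-j-1}]$. Then $|v|\le2$, and the terminal state is
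\[
\Big(W(1),\ \sum_j3^{-\iota(j,n_j)}\Big).
\]
The ternary digits of the second coordinate determine every $n_j$, and hence $W(1)$. The conditional laws along $e_1$ are therefore Dirac masses.
\end{example}

\subsection{The two thresholds}

\begin{theorem}\label{Th3}
Let $q\ge2$, $d=2$ and $\sigma=e_1$.

1) There is a $\sigma$-attainable law with $I(\omega_m)=\infty$ for every $m\le p\theta$.

2) If $p\theta\ge3$, there is a law in $\cP_p(\R^2)$ that is not $\sigma$-attainable, although $I(\omega_m)<\infty$ for every $m>p\theta$.
\end{theorem}

In particular, second differences cannot replace third differences in \eqref{L2}. For $p=q\ge2$, a single condition $I(\omega_m)<\infty$ characterizes attainability exactly when $p<5/2$.

\begin{proof}
We have $\theta\ge1$. For $j\ge1$, set
\[
\varepsilon_j:=\tfrac14\big(j\log^2(j+2)\big)^{-1/q},\qquad r_1:=1,\qquad r_{j+1}:=\varepsilon_jr_j^\theta .
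\]
Then $r_{j+1}\le\varepsilon_jr_j\le r_j/4$, and
\begin{equation}\label{Eps}
\sum_j\varepsilon_j^q<\infty,\qquad\sum_j\varepsilon_j^q\log(r_j/r_{j+1})=\infty .
\end{equation}
Let $\mathcal C$ be the set of sums $y=\sum_j\xi_jr_{j+1}$ with digits $\xi_j=\xi_j(y)\in\{-1,1\}$. Two points whose digits first differ at place $j$ are at a distance between $r_{j+1}$ and $3r_{j+1}$. Both laws will be carried by $\R\times\mathcal C$.

\medskip
1) Let $\xi_j=\operatorname{sgn}\cos(W(1-r_j^2)/r_j)$. Take $v=2\xi_jr_{j+1}r_j^{-2}e_2$ on $(1-r_j^2,1-r_j^2/2]$, and $v=0$ elsewhere. Its cost is $2^{q-1}\sum_j\varepsilon_j^q$. So the law $\mu$ of $(W(1),\sum_j\xi_jr_{j+1})$ is attainable.

The function $\phi(x,y):=\xi_j(y)e^{\mathrm ix/r_j}$ on $\R\times\mathcal C$ satisfies
\[
\Big|\int\phi\,d\mu\Big|\ge e^{-1/2}\,\E\big|\cos\big(W(1-r_j^2)/r_j\big)\big|\ge\tfrac12e^{-1/2}.
\]
Let $h=re_1$ with $0<r\le r_j$. Translation by $h$ multiplies $\phi$ by $e^{\mathrm ir/r_j}$. An optimal coupling of $E_h\mu$ and $O_h\mu$, together with Markov's inequality, gives
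\[
\Big(\frac r{r_j}\Big)^m\lesssim\Big|\int\phi\,d(E_h\mu-O_h\mu)\Big|\le\frac{\omega_m(r)}{r_j}+2\Big(\frac{\omega_m(r)}{r_{j+1}}\Big)^p .
\]
Thus $\omega_m(r)\gtrsim\min\{r_j(r/r_j)^m,\ r_{j+1}(r/r_j)^{m/p}\}$. If $m\le p\theta$ and $(r_{j+1}/r_j)^{1/m}\le r/r_j\le1$, this minimum is at least $r_{j+1}(r/r_j)^\theta=\varepsilon_jr^\theta$. By \eqref{Eps}, $I(\omega_m)=\infty$.

\medskip
2) Let $U$ be a standard normal variable. Given $U$, let the digits $\xi_j$ be independent, with $\mathbb P(\xi_j=1\mid U)=\sin^2(U/r_j)$. Let $\mu$ be the law of $(U,\sum_j\xi_jr_{j+1})$.

\emph{Upper bound on $\omega_m$.} Let $\varphi_j(x,\xi)$ be the density of $(U,\xi_1,\dots,\xi_j)$. By Leibniz's rule,
\[
\sum_\xi\int|\partial_x^m\varphi_j|\,dx\lesssim\Big(1+\sum_{i\le j}r_i^{-1}\Big)^m\lesssim r_j^{-m}.
\]
For $h\in rK$ with $r\le1$, the laws of $(x,\xi_1,\dots,\xi_j)$ under $E_h\mu$ and $O_h\mu$ are therefore at total variation distance $\lesssim\min\{1,(r/r_j)^m\}$.

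Fix $J$ and couple the two measures as follows. First match as much mass as possible with equal $(x,\xi_1,\dots,\xi_J)$. Then match as much of the rest as possible with equal $(x,\xi_1,\dots,\xi_{J-1})$, and continue down to $x$ alone. Couple what remains arbitrarily.

Matched parts have equal marginals at all coarser levels. So, at each level $j\le J$, the probability of disagreement equals the total variation distance. The $x$-marginals of the final remainders are the positive and negative parts of $(E_h-O_h)\cN(0,1)$, whose $p$-th moments are $\lesssim r^m$. Letting $J\to\infty$ in the resulting bound, we get
\[
\omega_m(r)\lesssim r^{m/p}+\sum_jr_{j+1}\min\{1,(r/r_j)^{m/p}\}.
\]
With $\psi(s):=\min\{s^{-\theta},s^{m/p-\theta}\}$, this reads
\[
\omega_m(r)/r^\theta\lesssim r^{m/p-\theta}+\sum_j\varepsilon_j\psi(r/r_j).
\]
If $m>p\theta$, then $\int_0^\infty\psi(s)\,ds/s<\infty$, and $\sum_j\psi(r/r_j)$ is bounded because $r_{j+1}\le r_j/4$. Jensen's inequality gives $I(\omega_m)\lesssim1+\sum_j\varepsilon_j^q<\infty$.

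\emph{Lower bound on $\eta$.} Let $N\ge2$ and $r_{j+1}\le r\le r_j/(N+1)$. Put
\[
S:=\{(x,y)\in\R\times\mathcal C:\ \operatorname{dist}(x,\pi r_j\mathbb Z)\le r,\ \xi_j(y)=1\},\qquad
f:=\big(r_{j+1}-\operatorname{dist}(\cdot,S)\big)^+ .
\]
On $\R\times\mathcal C$, the function $f$ vanishes unless $\xi_j=1$ and $\operatorname{dist}(x,\pi r_j\mathbb Z)\le2r$. The density of $U/r_j$ modulo $\pi$ is bounded above and below, uniformly in $j$. Hence, with constants independent of $N$, $j$ and $r$,
\[
\int f^p\,d\mu\lesssim r_{j+1}^p\Big(\frac r{r_j}\Big)^3,\qquad
\int f^p\,d(\delta_{Nre_1}\mu)\gtrsim N^2r_{j+1}^p\Big(\frac r{r_j}\Big)^3 .
\]
Fix $N$ large. By Lemma \ref{LemD} and the assumption $p\theta\ge3$,
\[
\eta(Nr)\ge r_{j+1}(r/r_j)^{3/p}\ge\varepsilon_jr^\theta .
\]
By \eqref{Eps}, $I(\eta)=\infty$. Proposition \ref{Model} shows that $\mu$ is not attainable.
\end{proof}

\section{Conclusions}

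Under the Kalman condition and for a prescribed analytic mean control, the laws reached by \eqref{MF} with $\Bqp$-controls are described by their mean and two Wasserstein moduli. The noise selects the translations, and the drift selects the metric. For the fully actuated system of \cite{GLZ}, the mean control is free, and the $\mathbb L^2$ criterion is the third-difference condition \eqref{L2}.

Two cases are not treated here. The first is that of non-analytic mean controls when $Rank(B_1)<d$ or $D_2\neq0$, where the last estimate in \eqref{G} can fail. The second is that of a noise term $D_1u\,dW$ with $0<Rank(D_1)<d$.

\end{document}
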